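# Free energy of Poisson mixtures and the degree of the support of the mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a Poisson mixture is known when the true distribution is itself a finite mixture. We study true mixing distributions with infinite support, and let the number $H$ of components grow with the sample size $n$. The rates lie in a compact box in $(0,\infty)^N$. We assume that the mixing distribution lies on the nonsingular part of an algebraic variety $V$ and dominates a multiple of volume on a piece of each component, and that $V$ is a local complete intersection in the box. Let $m^m=n$. If $V$ is a curve of degree $d$, and $H$ lies between slightly more than $dm/2$ and $e^m$, we prove that the normalized free energy is
$$\Big\{\frac{(3N+1)dm}{16}+\frac{\kappa}{2}\Big(H-\frac{dm}{2}\Big)\Big\}\log n+O(mH).$$
Here $\kappa$ is the smaller of the Dirichlet parameter and the log canonical threshold of $V$ in the box. For $N\ge2$, the free energy therefore selects about $(d/2)\log n/\log\log n$ components. In higher dimension we obtain upper and lower bounds. For nonsingular $V$ and a Dirichlet parameter at least half the codimension, they agree for almost every perturbation of the mixing distribution. We also treat Dirichlet process mixtures, and show for them that exceptional mixing distributions exist in dimension two.

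**Keywords.** learning coefficient, free energy, Poisson mixture, log canonical threshold, Hilbert function, quadrature

## Introduction

Mixture models are singular, so the classical BIC does not describe their marginal likelihood. Information criteria for singular models replace half the number of parameters by a learning coefficient. We first recall this framework.

Let $x_1,\dots,x_n$ be independent samples from a true distribution $q(x)$ on $\mathbf Z_{\ge0}^N$. We write $K(q\|p)=\sum_xq(x)\log(q(x)/p(x))$ for the Kullback information and $S_n=-\frac1n\sum_i\log q(x_i)$ for the empirical entropy. For a learning model $p(x|w)$ with prior $\Pi$, the free energy and the normalized free energy are
$$F_n=-\log\int\prod_{i=1}^np(x_i|w)\,\Pi(dw),\qquad F_n^0=F_n-nS_n .$$
The expectation $E[F_n^0]$ is the sum of the expected Bayes generalization errors for sample sizes $0,\dots,n-1$. For a fixed analytic model containing $q$, Watanabe [1] proved
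$$E[F_n^0]=\lambda\log n-(\theta-1)\log\log n+O(1),$$
where $\lambda$ is the log canonical threshold of the Kullback function and $\theta$ is its order. The criteria sBIC [2] and WBIC [3] rest on this expansion.

For a measure $G$ on $(0,\infty)^N$, put
$$p_G(x)=\int\prod_{j=1}^Ne^{-b_j}\frac{b_j^{x_j}}{x_j!}\,G(db).$$
The Poisson mixture with $H$ components consists of the $p_G$ for which $G$ is a probability measure with $H$ atoms. Aoyagi [4] computed its learning coefficient for one true component by blowing up a Vandermonde matrix type singularity. Sato and Watanabe [5] obtained, for $H_0$ true components and a positive prior density,
$$\lambda=\frac{H_0(N+1)-1}{2}+(H-H_0)\min\Big\{\frac12,\frac N4\Big\}.\tag{1}$$

Heterogeneity in count data is often continuous. Then $q=p_\mu$ with $\mu$ of infinite support, no finite model contains $q$, and a suitable $H$ increases with $n$. Formula (1) no longer tells us the size of the free energy or which model it selects. A resolution of singularities for each fixed $H$ gives no control that is uniform in $H$.

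In this paper we answer both questions when $\mu$ lies on an algebraic curve and satisfies Definition 2, with $N\ge2$ for the second question. We also estimate the free energy for varieties of any dimension. The answers are expressed through the Zariski closure of the support of $\mu$. Its dimension and degree govern the cost of the necessary components, and its log canonical threshold governs the cost of the redundant ones. Our starting point is an observation in [4, Theorem 11], attributed there to Sato and Watanabe: when the weights are non-negative, second moments about a true atom control all higher ones. We apply it to the ideal of a variety in place of the ideal of a point.

Several earlier works concern mixtures with an unbounded number of components. Cai, Campbell and Broderick [6] proved under general conditions that the posterior number of components diverges when the truth is not a finite mixture. Theorem 7 gives the exact speed in our setting. The marginal likelihood and the posterior of Dirichlet process mixtures at a finite truth are studied in [7,8]. For Poisson Dirichlet process mixtures, Favaro and Fortini [9] show that the prior mass exponent has worst-case order $(\log n)^{N+1}/(\log\log n)^N$. Our results concern individual mixing distributions and include leading constants.

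The proofs use some known ideas. Moment matching, prior mass bounds and tests are standard in Bayesian nonparametrics [10,11]. Quadrature rules on curves have been obtained by counting zeros of non-negative polynomials [12,13], and lower bounds for almost every source go back to Rissanen [14]. The new step is a two-sided estimate of the volume of the set of approximate quadrature rules, uniform in their degree.

## 1. Main results

Fix $\Theta=[b_-,b_+]^N$ with $0<b_-<b_+$. Fix also $\alpha>0$ and a probability density $\psi$ on $\Theta$ that is bounded above and below by positive constants.

**Definition 1** *For finite $H$, the model is $p_G$ with $G=\sum_{i=1}^Ha_i\delta_{b_i}$. The weights have the Dirichlet$(\alpha,\dots,\alpha)$ prior, and independently the $b_i\in\Theta$ are i.i.d. with density $\psi$. For $H=\infty$, $G$ has the Dirichlet process prior with base measure $\alpha\psi(b)db$. We denote the free energies by $F_n(H)$ and $F_n^0(H)$.*

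The true distribution is $q=p_\mu$, where $\mu$ is a probability measure on $\Theta$. Let $I=\langle f_1,\dots,f_\ell\rangle$ be the ideal of real polynomials vanishing on the support of $\mu$, and let $V\subset\mathbf C^N$ be its zero set.

**Definition 2** *We call $\mu$ admissible if the following hold.*

1. *All irreducible components of $V$ have the same dimension $s\ge1$. The support of $\mu$ lies in the interior of $\Theta$ and in the nonsingular part $V_{\rm reg}$.*
2. *Each component contains a non-empty open subset of the manifold $V_{\rm reg}\cap\mathbf R^N$ on which $\mu$ dominates a positive multiple of $s$-dimensional volume.*
3. *$V$ is a local complete intersection at each point of $V\cap\Theta$.*

*We write $d$ for the degree of $V$ and $c=N-s$ for its codimension.*

Condition 3 is automatic if $V$ is nonsingular in $\Theta$ or is a hypersurface.

**Definition 3** *Let $\rho=f_1^2+\dots+f_\ell^2$. Set*
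$$\lambda_V=\sup\Big\{z\ge0:\int_\Theta\rho(b)^{-z}db<\infty\Big\},\qquad \kappa=\min\{\alpha,\lambda_V\},$$
*with $\lambda_V=0$ if $V=\mathbf C^N$.*

We have $\lambda_V\le c/2$, with equality if $V$ is nonsingular in $\Theta$. Also $\lambda_V>0$ when $c>0$.

**Example 4** *In each case, suppose that the support lies in the interior of $\Theta$.*

*(1) If $\mu$ has a density bounded below on some ball, then $V=\mathbf C^N$, $s=N$, $d=1$ and $\lambda_V=0$.*

*(2) Consider the one-factor model in which the $j$-th rate is $\beta_jt^{k_j}$. Let the $k_j$ be positive integers with greatest common divisor $1$, and let $t$ have a positive continuous density on a compact interval in $(0,\infty)$. Then $s=1$, $d=\max_jk_j$ and $\lambda_V=(N-1)/2$.*

*(3) Let $\mu$ be uniform on a nonsingular arc of the plane curve $(y-\beta)^2=(x-\beta)^3$, where $b_-<\beta<b_+$. Then $s=1$, $d=3$ and $\lambda_V=5/12$.*

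Define the real number $m$ by
$$m^m=n,\qquad\text{so that}\qquad m\sim\frac{\log n}{\log\log n}.$$
Statements about $F_n^0$ hold both in expectation and in probability. Thus $F_n^0\le a_n+O(\Delta_n)$ means that, for some constant $C$, we have $E[F_n^0]\le a_n+C\Delta_n$ for large $n$ and $\Pr(F_n^0>a_n+C\Delta_n)\to0$, uniformly in the stated range of $H$. Lower bounds and equalities are read in the same way.

**Theorem 5** *Let $\mu$ be admissible with $s=1$. There is a constant $C_1$ such that, for $\frac{dm}2+C_1\frac m{\log m}\le H\le e^m$,*
$$F_n^0(H)=\Big\{\frac{(3N+1)dm}{16}+\frac\kappa2\Big(H-\frac{dm}2\Big)\Big\}\log n+O(mH).$$
*For the Dirichlet process mixture,*
$$F_n^0(\infty)=\frac{(3N+1)dm}{16}\log n+O(m^2).$$

Since $\log n=m\log m$, the relative error is $O(1/\log\log n)$ if $N\ge2$, if $H=O(m)$, or if $H=\infty$.

**Example 6** *Let $N=2$ and $\alpha=1$. For the uniform distribution on a segment and for Example 4 (3), the coefficients of $\log n$ are respectively*
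$$\frac{7m}{16}+\frac14\Big(H-\frac m2\Big),\qquad \frac{21m}{16}+\frac5{24}\Big(H-\frac{3m}2\Big).$$
*The cusp lowers the cost of each redundant component, although it lies outside the support of $\mu$.*

**Theorem 7** *Let $\mu$ be admissible with $s=1$, and let $N\ge2$. There is a constant $C$ such that, with probability tending to one, every minimizer of $F_n(H)$ over $1\le H\le e^m$ satisfies*
$$\Big|H-\frac{dm}2\Big|\le C\frac m{\log m}.\tag{2}$$
*Suppose instead that $H$ has a prior $\varpi$ on the positive integers with $e^{-C'H^2}\le\varpi(H)\le C'e^{-H/C'}$ for some $C'$, such as a geometric prior. Then, for some $C$, the posterior probability of (2) tends to one in probability.*

In particular, the selected value of $2H/m$ is a consistent estimator of the degree of the curve.

For general $s$, put $h_n=dm^s/s!$ and
$$\lambda(H,M)=\Big(1+\frac c{2^{s+1}}\Big)\frac{h_n}{2(s+1)}+\frac{cM}4+\frac\kappa2(H-M),\qquad\Delta_n=m(H+m^s).$$
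When $H=\infty$, we omit all terms containing $\kappa$ and put $\Delta_n=m^{s+1}$. The coefficient in Theorem 5 is $\lambda(H,dm/2)$. The formal substitution $s=0$, $d=M=H_0$, $\alpha=1$ gives (1), apart from the constant $-1/2$.

We also need a family of perturbations of $\mu$. Apply the Gram–Schmidt process in $L^2(\mu)$ to the monomials $b^\gamma$ in graded lexicographic order, skipping dependent ones. Call the resulting polynomials $\varphi_\gamma$, and set
$$\mu_\xi=\Big(1+\sum_{\gamma\ne0}\xi_\gamma R^{-|\gamma|}\varphi_\gamma\Big)\mu ,$$
where the $\xi_\gamma$ are independent and uniform on $[-1,1]$. By Lemma 11 below, $\sum_{\gamma\neq0}R^{-|\gamma|}\sup_\Theta|\varphi_\gamma|\le1/2$ for all large $R$. Fix any such $R$. Every $\mu_\xi$ is then admissible, with the same $V$.

**Theorem 8** *Let $\mu$ be admissible, and let $3h_n\le H\le e^m$ or $H=\infty$.*

*(1) We have*
$$\Big\{\frac{h_n}{2^{s+2}}+\frac\kappa2\Big(H-\frac{h_n}{2^s}\Big)\Big\}\log n-O(\Delta_n)\le F_n^0(H)\le\lambda(H,2h_n)\log n+O(\Delta_n).$$

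*(2) For almost every $\xi$, the true distribution $p_{\mu_\xi}$ gives*
$$F_n^0(H)\ge\lambda(H,2^{-s}h_n)\log n-O(\Delta_n).$$

*(3) Suppose that $V$ is nonsingular in $\Theta$, $\alpha\ge c/2$, and $H$ is finite. Then, for almost every $\xi$,*
$$F_n^0(H)=\Big\{\Big(1+\frac c{2^{s+1}}\Big)\frac{dm^s}{2\,(s+1)!}+\frac{cH}4\Big\}\log n+O(\Delta_n).$$
*If $c=0$, the same formula without the term $cH/4$ holds for $H=\infty$.*

For $N=s=2$ and $H=\infty$, part (3) gives the coefficient $m^2/12$. The next theorem shows that "almost every" cannot be replaced by "every" there, since $21/256<1/12$.

**Theorem 9** *Let $N=2$, and let $\mu$ be the product of two arcsine distributions on a square in the interior of $\Theta$. Then*
$$F_n^0(\infty)\le\frac{21}{256}m^2\log n+O(m^3).$$

## 2. Conclusion

For admissible mixing distributions on a curve, we determined the free energy of Poisson mixtures and, for $N\ge2$, the number of components that it selects. As in (1), the coefficient of $\log n$ has a part for necessary components and a part for redundant ones. To first order, the necessary components are as numerous as the nodes of a Gaussian quadrature of degree $m$ on the curve, and their average cost is $(3N+1)/8$.

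In higher dimension, Theorem 9 shows that the variety alone need not determine the leading constant. When $s\ge2$, we obtained only bounds if $\kappa<c/2$, or if $H=\infty$ and $c>0$. Closing this gap seems to require the asymptotic size of minimal cubature rules. Our results concern the accumulated generalization error, and we have not obtained an expansion at a single sample size. Mixing distributions on non-algebraic curves are not covered.

## A. Proof of Theorems 5, 7 and 8

Throughout, $n$ is large, and $H\le e^m$ or $H=\infty$. Constants $C$ do not depend on $n$, $H$ or the parameter. Put
$$\varepsilon=n^{-1/2}=m^{-m/2},\qquad\omega=m/\log m .$$
We write $X\lesssim Y$ for $X\le C^mY$. Thus fixed powers of $m$ and of a finite $H$ are $\lesssim1$, while any fixed positive power of $\varepsilon$ is eventually smaller than every $C^{-m}$.

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. If $\deg P=O(m)$, then $P$ and its derivatives of any fixed order are $\lesssim\|P\|$ on $\Theta$.

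### A.1. Polynomials on $V$

**Lemma 10** *Let $v_1,\dots,v_l$ generate a submodule of $\mathbf R[b]^p$. Every element $v$ of the submodule of degree at most $k$ can be written as $\sum u_jv_j$ with $\deg u_j\le k+C$ and $\|u_j\|\le C^{k+1}\|v\|$.*

*Proof.* This is the usual norm estimate for division. Take a monic Gröbner basis for a degree-compatible order. On finitely many monomials, the order is induced by positive weights [15, Chapter 15]. Give each monomial the size $T^{\rm weight}$, and use the corresponding weighted $\ell^1$ norm. For large $T$, the lower terms of each basis element have at most half the norm of its leading monomial.

Send each monomial of the initial module to a monomial multiple of a basis element with that leading monomial, and fix all other monomials. This linear map does not raise degrees, and it differs from the identity by an operator of norm at most $1/2$. Its inverse therefore has norm at most $2$. An element of the submodule is a combination of the images of monomials of the initial module. In degree at most $k$, the weighted and unweighted norms agree within a factor $C^{k+1}$. It remains to express the Gröbner basis through the $v_j$. ∎

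Let $J=\{P\in I:\partial_jP\in I\text{ for all }j\}$, an ideal containing $I^2$. Use the graded lexicographic order. Let $\Gamma_2$ be the set of leading exponents of $J$, let $\Gamma_1$ be the remaining leading exponents of $I$, and let $\Gamma_0$ be all other exponents.

The construction in Lemma 10, with Gröbner bases of $I$ and $J$, gives a basis $(e_\gamma)$ of $\mathbf R[b]$ in which $e_\gamma$ has leading monomial $b^\gamma$. For $\gamma\in\Gamma_0$ we have $e_\gamma=b^\gamma$. For $\gamma\in\Gamma_1$ or $\Gamma_2$, $e_\gamma$ is a monomial times one of finitely many elements of $I$ or $J$, respectively. In degree at most $k$, the change of basis and its inverse have norm at most $C^{k+1}$.

Let $\pi_j$ be the projection onto the span of the $e_\gamma$ with $\gamma\in\Gamma_j$. Then $I=\ker\pi_0$ and $J=\ker\pi_0\cap\ker\pi_1$. Put $\Gamma_j(k)=\{\gamma\in\Gamma_j:|\gamma|\le k\}$, and let $W_j(k)$ be the corresponding span.

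At nonsingular points $J$ agrees with $I^2$, so $J$ has multiplicity $1+c$ along each component of $V$. The Hilbert polynomials of $I$ and $J$ give
$$h(k):=\#\Gamma_0(k)=\frac{dk^s}{s!}+O(k^{s-1}),\qquad\#\Gamma_1(k)=\frac{cdk^s}{s!}+O(k^{s-1}).$$
For fixed $\tau>0$ and $k=\tau m+O(\omega)$, summation by parts yields
$$\sum_{\gamma\in\Gamma_0(k)}\Big(\tau-\frac{|\gamma|}m\Big)=\frac{\tau^{s+1}h_n}{s+1}+O\Big(\frac{m^s}{\log m}\Big).\tag{3}$$
For $\Gamma_1(k)$, the main term is multiplied by $c$.

**Lemma 11** *Let $E$ be a union of small closed coordinate balls, one in each open set of Definition 2 (2). For $\deg P\le k$, the following hold.*

*(1) $\|\pi_0P\|\le C^{k+1}\int_E|P|\,d\mu$.*

*(2) If $P\in I$, then $\|\pi_1P\|\le C^{k+1}\sum_j\|\pi_0\partial_jP\|$.*

*(3) For $j=1,2$ and $\gamma\in\Gamma_j(k)$, we have $|e_\gamma|\le C^{k+1}\rho^{j/2}$ on $\Theta$.*

*Proof.* (1) We use two standard results.

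The first is Sadullaev's inequality [16]. If $E'$ is a non-pluripolar compact subset of an irreducible affine variety, and $K'$ is any compact subset of that variety, then $\sup_{K'}|P|\le C^{\deg P}\sup_{E'}|P|$.

The second follows from Cartan's Theorem B and the open mapping theorem [17]. For each polydisc $D$, there are a compact $K'\subset V$ and a constant $C$ such that every holomorphic function $P$ on $V$ has an entire extension $F$ with $\sup_D|F|\le C\sup_{K'}|P|$. Moreover, an entire function vanishing on $V$ is a combination of the $f_j$ with entire coefficients, since the $f_j$ generate the ideal sheaf of $V$ [18].

By the proof of Lemma 10, $\pi_0$ extends to a bounded operator on the weighted $\ell^1$ algebra of power series. By continuity it kills all multiples of the $f_j$. For a large polydisc $D$, the weighted norm of an entire function $F$ is at most $C\sup_D|F|$. A real ball in $\mathbf C^s$ is non-pluripolar. Hence
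$$\|\pi_0P\|=\|\pi_0F\|\le C\sup_{K'}|P|\le C^{k+1}\sup_E|P| .$$
Sadullaev's inequality on a neighborhood of $E$ in $V$, together with Cauchy's estimates, bounds the Lipschitz constant of $P$ on each ball of $E$ by $C^{k+1}\sup_E|P|$. So $|P|\ge\frac12\sup_E|P|$ on a subset of $E$ of $\mu$-measure at least $C^{-k-1}$. This proves (1).

(2) The vector $v=(\pi_0\partial_jP)_j$ lies in the module generated by the $\nabla f_i$ and by $I\cdot\mathbf R[b]^N$. Lemma 10 gives $v\equiv\sum u_i\nabla f_i$ modulo $I$, with $\deg u_i\le k+C$ and $\|u_i\|\le C^{k+1}\|v\|$. Then $P-\sum u_if_i\in J$, so $\pi_1P=\pi_1\sum u_if_i$.

(3) The case $j=1$ is immediate. At a point of $V\cap\Theta$, the module $I/I^2$ is locally free by Definition 2 (3). Its submodule $J/I^2$ vanishes on $V_{\rm reg}$, so it is torsion and hence zero at that point. By compactness, each fixed element of $J$ is bounded by $C\rho$ on $\Theta$. ∎

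### A.2. Interpolation and quadrature

In this subsection $k$ is large and $k\le2m$. We call a family of points $z_i\in V\cap\Theta$ *$k$-stable* if
$$\|\pi_0P\|\lesssim\max_i|P(z_i)|\qquad(\deg P\le k).$$
For such a family, Lemma 11 (2) gives
$$\|P\|\lesssim\max_i|\nabla P(z_i)|\qquad(P\in W_1(k)).\tag{4}$$

**Lemma 12** *Let $G=\sum g_i\delta_{b_i}$ be a non-negative measure on $\Theta$ of mass at most $2$, with $\lesssim1$ atoms. Suppose that $\|P\|^2\lesssim\int P^2dG$ on $W_0(k)$. Then there is a set $S$ of $h(k)$ indices such that $g_i\gtrsim1$ for $i\in S$, and $\|P\|\lesssim\max_{i\in S}|P(b_i)|$ on $W_0(k)$.*

*Proof.* Consider the matrix $(\sqrt{g_i}\,b_i^\gamma)$ with columns indexed by $\gamma\in\Gamma_0(k)$. Choose the rows $S$ of a maximal minor with the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $\|P\|\lesssim\max_{i\in S}\sqrt{g_i}|P(b_i)|$. The inverse of the selected square matrix has norm $\lesssim1$. Each of its rows therefore has norm $\gtrsim1$, which forces $g_i\gtrsim1$. ∎

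On a curve, adding one derivative at each point doubles the degree that can be recovered.

**Lemma 13** *Let $s=1$, and put $k_0=h(2k+1)-2h(k)$, which is constant for large $k$. Let $z_1,\dots,z_{h(k)}$ be $k$-stable, and let $v_i$ be a real unit vector in the Zariski tangent space of $V$ at $z_i$. Then*
$$\|\pi_0P\|\lesssim\max_i\big(|P(z_i)|+|\partial_{v_i}P(z_i)|\big)\qquad(\deg P\le2k-k_0).$$

*Proof.* The map $\mathcal T P=(P(z_i),\partial_{v_i}P(z_i))_i$ vanishes on $I$. The Lagrange polynomials $L_i\in W_0(k)$ of the points have norm $\lesssim1$. Sending $(y_i,y_i')_i$ to
$$\pi_0\sum_iL_i^2\,\Big\{y_i+\big(y_i'-2y_i\partial_{v_i}L_i(z_i)\big)\,v_i\cdot(b-z_i)\Big\}$$
defines a right inverse of $\mathcal T$ of norm $\lesssim1$. Its range $Y$ has codimension $k_0$ in $W_0(2k+1)$, and $\|Q\|\lesssim|\mathcal TQ|$ for $Q\in Y$.

Fix a real linear form $t$ that is non-constant on each component of $V$. Given $P$, a dimension count provides a polynomial $U$ in one variable, with $\deg U\le k_0$ and $\|U\|=1$, such that $\pi_0(U(t)P)\in Y$. Thus
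$$\|\pi_0(U(t)P)\|\lesssim|\mathcal T(U(t)P)|\le C|\mathcal TP| .$$

In each open set of Definition 2 (2), fix $k_0+1$ small closed arcs with disjoint images under $t$. The function $U(t)$ has no zero on at least one of them. By compactness of the set of possible $U$, we have $|U(t)|\ge1/C$ on at least one arc in each component. Let $E$ be the union of these arcs. There are finitely many possibilities for $E$, so Lemma 11 (1) gives
$$\|\pi_0P\|\lesssim\sup_E|P|\le C\sup_E|U(t)P|\lesssim\|\pi_0(U(t)P)\| .\qquad∎$$

**Lemma 14** *There is a compact set $K\subset V_{\rm reg}\cap\operatorname{int}\Theta$, independent of $k$, with the following property. For large $k\le2m/3$, some non-negative measure $\sum_{i=1}^Mg_i^0\delta_{z_i}$ on $K$ has the same moments as $\mu$ up to degree $2k$. It has a $k$-stable subfamily $(z_i)_{i\in S}$ with $g_i^0\gtrsim1$ for $i\in S$, and*
$$\|\pi_0P\|\lesssim\max_{i\in S}\big(|P(z_i)|+|\nabla_VP(z_i)|\big)\qquad(\deg P\le2k),\tag{5}$$
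*where $\nabla_V$ is the tangential gradient. We can take $M\le2h(2k)$ in general, and $M\le dk+C$ if $s=1$.*

*Proof.* For general $s$, let $K$ be the support of $\mu$. Choose $h(2k)$ points $z_i\in K$ maximizing $|\det(z_i^\gamma)_{\gamma\in\Gamma_0(2k)}|$. Their Lagrange polynomials are bounded by $1$ on $K$, so the points are $2k$-stable by Lemma 11 (1). By the same lemma, for some $\eta\gtrsim1$ the functional
$$P\mapsto\int P\,d\mu-\eta\sum_iP(z_i)$$
is non-negative on those $P\in W_0(2k)$ that are non-negative on $K$. The cone generated by evaluations on $K$ is closed. By separation and Carathéodory's theorem, the functional is a non-negative combination of at most $h(2k)$ evaluations. Adding back the masses $\eta$ gives the required measure.

Now let $s=1$ and $l=k+k_0$. Let $K$ be a finite disjoint union of compact arcs and circles in $V_{\rm reg}\cap\operatorname{int}\Theta$ containing the support of $\mu$. The Hilbert function of each component is strictly increasing. Hence some polynomial $U$ of degree $2l+1$ agrees on no component with a polynomial of degree at most $2l$.

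Minimize $\int P\,d\mu$ over those $P\in W_0(2l)$ that satisfy $P\ge U$ on $K$. A minimizer exists by Lemma 11 (1). Let $Z=\{z\in K:P(z)=U(z)\}$. Each point of $Z$, other than an endpoint of $K$, is a multiple zero of $P-U$ on $V$. Bézout's theorem gives $\#Z\le d(2l+1)/2+C$.

On $W_0(2l)$, integration against $\mu$ is a non-negative combination of evaluations on $Z$. Otherwise, separation and the addition of a small constant would give $Q\in W_0(2l)$ with $Q>0$ on $Z$ and $\int Q\,d\mu<0$. Then $P+\delta Q$ would improve on $P$ for small $\delta>0$.

We have obtained a quadrature of degree $2l$ with at most $dk+C$ nodes. Lemmas 11 (1) and 12 give an $l$-stable subfamily with weights $\gtrsim1$, and Lemma 13 gives (5). ∎

### A.3. The volume of approximate quadrature rules

**Lemma 15** *Let $L\ge\max\{2,p\}$ and let $D\subset[-L,L]^p$ be compact and convex. Let $\Phi:D\to\mathbf R^{p'}$ have first and second derivatives of norm at most $L$. Call $z$ regular if $|\Phi'(z)^t\zeta|\ge|\zeta|/L$ for all $\zeta$. Let $Q$ be a box with center $y$ and half-sides $\delta_j$. With an absolute constant $C$, the following hold.*

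*(1) The regular points of $\Phi^{-1}(Q)$ have volume at most $L^{Cp}\prod\delta_j$.*

*(2) Suppose that $z_0$ is regular, $D$ contains the ball of radius $1/L$ about $z_0$, $|y-\Phi(z_0)|\le L^{-C}$, and all $\delta_j\le1$. Then $\Phi^{-1}(Q)$ has volume at least $L^{-Cp}\prod\delta_j$.*

*Proof.* At a regular point $z_0$, append to $\Phi$ the orthogonal projection onto $\ker\Phi'(z_0)$. Within distance $1/(2L^2)$ of $z_0$, the resulting map to $\mathbf R^p$ is bi-Lipschitz with constants $1/(2L)$ and $2L$. For (1), cover the regular set by $L^{Cp}$ such balls. For (2), the image of the ball about $z_0$ contains a ball of radius $1/(4L^3)$. It therefore contains a box with half-sides $L^{-C}\delta_j$ about $y$, times a cube of side $L^{-C}$. ∎

For a signed measure $\nu$ on $\Theta$, set
$$|\nu|_m=\sup_\gamma m^{-|\gamma|/2}\Big|\int b^\gamma d\nu\Big| .$$
Then $|\int P\,d\nu|\le m^{(\deg P)/2}\|P\|\,|\nu|_m$.

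In this subsection $G=\sum g_i\delta_{b_i}$ is unnormalized. For finite $H$, the $g_i$ are independent Gamma$(\alpha)$ variables and the $b_i$ have density $\psi$. For $H=\infty$, the pairs $(g_i,b_i)$ form a Poisson process with intensity $\alpha g^{-1}e^{-g}\psi(b)\,dg\,db$. In both cases, $G/G(\Theta)$ has the prior of Definition 1 and is independent of the gamma variable $G(\Theta)$ [19]. Put
$$\mathcal V(r)=\Pr(|G-\mu|_m\le r).$$

For $c>0$, resolution of singularities shows that the volume of $\{b\in\Theta:\rho(b)\le u\}$ is comparable to $u^{\lambda_V}$ times a fixed power of $\log(1/u)$ [1, Chapter 7]. Let $H$ be finite, $\varepsilon\lesssim u\lesssim\varepsilon$ and $1\lesssim\eta\le1$. Then
$$\Pr(g_i\le2,\ g_i\rho(b_i)\le u)\lesssim\varepsilon^\kappa,\qquad\Pr(g_i\le\eta,\ g_i\rho(b_i)\le\eta u)\gtrsim\varepsilon^\kappa.\tag{6}$$
The first bound follows by integrating over $g_i$. For the second, use either the event $\{g_i\le\eta,\ \rho(b_i)\le u\}$ or the event $\{g_i\le\eta u/C\}$. Both bounds are trivial when $c=0$.

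**Lemma 16** *Fix $A\ge1$, and let $r=A^m\varepsilon$.*

*(1) If $s=1$, then $-\log\mathcal V(r)\ge\lambda(H,dm/2)\log n-C\Delta_n$. Moreover, $\mathcal V(r)=0$ for $H<dm/2-C\omega$.*

*(2) For every $s$, $-\log\mathcal V(r)\ge\{2^{-s-2}h_n+\frac\kappa2(H-2^{-s}h_n)\}\log n-C\Delta_n$.*

*(3) For almost every $\xi$ and all large $n$, with $\mu_\xi$ in place of $\mu$, we have $-\log\mathcal V(r)\ge\lambda(H,2^{-s}h_n)\log n-C\Delta_n$.*

*Proof.* First let $H$ be finite. Put $k=\lfloor m/2-B\omega\rfloor$ and $M=h(k)$, where $B$ is a large constant. Suppose that $|G-\mu|_m\le r$. For $P\in W_0(k)$,
$$\Big|\int P^2d(G-\mu)\Big|\le m^kr\|P\|^2\le(Ae^{-B})^m\|P\|^2 .$$
For large $B$, Lemma 11 (1) gives $\|P\|^2\lesssim\int P^2dG$. Lemma 12 provides a set $S$ of $M$ atoms with weights $\gtrsim1$. In particular, $H\ge M$.

Since $\int\rho\,d\mu=0$ and the weights are non-negative,
$$g_i\rho(b_i)\le\int\rho\,dG\lesssim\varepsilon\qquad\text{for every }i.\tag{7}$$
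By the Łojasiewicz inequality, each $b_i$ with $i\in S$ lies within a fixed positive power of $\varepsilon$ of a point $z_i\in V\cap\Theta$. This distance is smaller than every $C^{-m}$, so the $z_i$ are $k$-stable.

For parts (1), (2) and (3), respectively, take
$$\Gamma'=\Gamma_0(2k-k_0)\cup\Gamma_1(k),\qquad\Gamma'=\Gamma_0(k),\qquad\Gamma'=\Gamma_1(k).$$
Define $\Phi\big((g_i,b_i)_{i\in S}\big)=\big(\sum_{i\in S}g_ie_\gamma(b_i)\big)_{\gamma\in\Gamma'}$. For $P=\sum_{\Gamma'}\zeta_\gamma e_\gamma$, we have
$$(\Phi')^t\zeta=\big(P(b_i),\,g_i\nabla P(b_i)\big)_{i\in S}.$$
Let $X=\max_S(|P(z_i)|+|\nabla P(z_i)|)$. Stability, or Lemma 13 in part (1), gives $\|\pi_0P\|\lesssim X$. Applying (4) to $P-\pi_0P\in W_1(k)$ then gives $\|P\|\lesssim X$. The error made by replacing $z_i$ with $b_i$ can be absorbed into the left side. Hence our point is regular for $\Phi$, with $L\lesssim1$.

Given the atoms outside $S$, the value of $\Phi$ is confined to a box with half-sides $\lesssim\varepsilon m^{|\gamma|/2}$. The density of each selected pair $(g_i,b_i)$ is $\lesssim1$, because $g_i\gtrsim1$. Apply Lemma 15 (1) to the selected atoms, apply (6) and (7) to the others, and sum over the at most $2^H$ sets $S$. We obtain
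$$\mathcal V(r)\le e^{C\Delta_n}\,\varepsilon^{\kappa(H-M)}\prod_{\gamma\in\Gamma'}n^{-(1-|\gamma|/m)/2}.\tag{8}$$

Now $M=2^{-s}h_n+O(m^s/\log m)$. By (3), the set $\Gamma_1(k)$ contributes
$$\frac{cM}4+\frac c{2^{s+1}}\frac{h_n}{2(s+1)}+O\Big(\frac{m^s}{\log m}\Big)$$
to the exponent of $1/n$. For $s=1$, the set $\Gamma_0(2k-k_0)$ contributes $h_n/4+O(\omega)$. For every $s$, the set $\Gamma_0(k)$ contributes at least $M/4$. This proves (1) and (2).

For (3), all constants are uniform in $\xi$, since $\mu_\xi\ge\mu/2$. Also $\int e_\gamma d\mu_\xi=0$ for $\gamma\in\Gamma_1$. So (8), with $\Gamma'=\Gamma_1(k)$, bounds the probability of one event that contains $\{|G-\mu_\xi|_m\le r\}$ for all $\xi$.

For $\gamma\ne0$ we have $\int\varphi_\gamma d\mu_\xi=R^{-|\gamma|}\xi_\gamma$, and $\|\varphi_\gamma\|\lesssim1$ for $|\gamma|\le m$. Thus, for each fixed $G$,
$$\Pr\nolimits_\xi(|G-\mu_\xi|_m\le r)\le\prod_{0\ne\gamma\in\Gamma_0(\lfloor m\rfloor)}C^m\varepsilon m^{|\gamma|/2}\le e^{Cm^{s+1}}n^{-h_n/(2(s+1))}.$$
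By Fubini's theorem, $E_\xi\mathcal V(r)\le e^{C\Delta_n}n^{-\lambda(H,2^{-s}h_n)}$. The probability that $\mathcal V(r)$ exceeds $n^3$ times this bound is at most $n^{-3}$. There are at most $n$ values of $H$, and $\log n=O(\Delta_n)$. The Borel–Cantelli lemma proves (3).

Finally, let $H=\infty$, and put $\eta=C_2^{-m}$ with $C_2$ large. Let $Y$ be the total mass of the atoms of weight at most $\eta^2$. The exponential formula for Poisson processes gives $E[e^{Y/\eta^2}]\le e^{\alpha(e-1)}$. Hence $\Pr(Y>\eta)\le Ce^{-1/\eta}$, which is negligible compared with the bounds above.

On $\{Y\le\eta,\ |G-\mu|_m\le r\}$, there are at most $2\eta^{-2}\lesssim1$ other atoms, and they satisfy the hypothesis of Lemma 12. The multivariate Mecke formula [20] expresses the expected sum over ordered $M$-tuples of atoms as an integral against the intensity, with the remaining atoms distributed as $G$. The intensity is $\lesssim1$ for weights $\gtrsim1$. This gives (8) without the factor $\varepsilon^{\kappa(H-M)}$, and the rest of the proof is unchanged. ∎

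**Lemma 17** *Fix $A\ge1$. For $3h_n\le H\le e^m$ or $H=\infty$,*
$$-\log\mathcal V(A^{-m}\varepsilon)\le\lambda(H,2h_n)\log n+C\Delta_n .$$
*If $s=1$, there is $C_1$ such that the bound holds with $\lambda(H,dm/2)$ whenever $dm/2+C_1\omega\le H\le e^m$ or $H=\infty$.*

*Proof.* Put $k=\lceil m/2+B\omega\rceil$, $u=m^{-k}$ and $\Gamma'=\Gamma_0(2k)\cup\Gamma_1(k)$. Then $u\le e^{-Bm}\varepsilon$, and $u\gtrsim\varepsilon$ for fixed $B$.

*Step 1: a sufficient condition.* Suppose that $G(\Theta)\le2$ and
$$\int\rho\,dG\lesssim u,\qquad\Big|\int e_\gamma d(G-\mu)\Big|\lesssim um^{|\gamma|/2}\quad(\gamma\in\Gamma'),\tag{9}$$
with constants independent of $B$. By Lemma 11 (3), the integrals for $\gamma\in\Gamma_2(2k)$ are $\lesssim u$. By the same lemma and the Cauchy–Schwarz inequality, those for $\gamma\in\Gamma_1$ with $k<|\gamma|\le2k$ are $\lesssim\sqrt u\le um^{|\gamma|/2}$.

Changing basis gives $|\int b^\gamma d(G-\mu)|\lesssim um^{|\gamma|/2}$ for $|\gamma|\le2k$. For $|\gamma|>2k$, the corresponding term of $|G-\mu|_m$ is at most $3(b_+/\sqrt m)^{2k}\lesssim u$. So $|G-\mu|_m\lesssim u$, with a constant independent of $B$. We fix $B$ so large that this implies $|G-\mu|_m\le A^{-m}\varepsilon$.

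*Step 2: the moment map.* Take the quadrature of Lemma 14. Our assumptions on $H$ ensure $H\ge M$ if $C_1=dB+1$. Since $K$ is compact, there are smooth charts $\chi_i(t,y)\in\Theta$ on a fixed ball of $\mathbf R^s\times\mathbf R^c$ with $\chi_i(0,0)=z_i$ and $\chi_i(t,0)\in V$. The derivatives of the charts and their inverses are bounded uniformly up to order three. For $i\le M$, write
$$b_i=\chi_i(t_i,\sqrt u\,y_i).$$
The Jacobian is comparable to $u^{c/2}$, and $\rho(b_i)\le Cu$ for $|y_i|\le1$.

As a function of $(g_i,t_i,y_i)_{i\in S}$, define
$$\Phi_\gamma=u^{-j/2}\sum_{i\in S}g_ie_\gamma(b_i)\qquad(\gamma\in\Gamma'\cap\Gamma_j,\ j=0,1).$$
For $j=1$, the function $e_\gamma\circ\chi_i$ vanishes on $y=0$. Hence the first and second derivatives of $\Phi$ are $\lesssim1$.

We check that the point $(g_i^0,0,0)_{i\in S}$ is regular. Write $P_j=\sum_{\Gamma'\cap\Gamma_j}\zeta_\gamma e_\gamma$. At this point, the entries of $(\Phi')^t\zeta$ are
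$$P_0(z_i),\qquad g_i^0\,\partial_t(P_0\circ\chi_i)(0),\qquad g_i^0\,\partial_y\big((\sqrt uP_0+P_1)\circ\chi_i\big)(0).$$
By (5), the first two groups control $\|P_0\|$. The third group then controls $\nabla P_1(z_i)$, whose tangential part is zero, and (4) controls $\|P_1\|$. So the point is regular with some $L\lesssim1$. We enlarge $L$ so that $1/L$ is smaller than the chart radius and than each $g_i^0/2$ with $i\in S$. We restrict $\Phi$ to the ball of radius $1/L$ about this point.

*Step 3: the other atoms.* Let $H$ be finite, and let $\eta\gtrsim1$ be small. Impose
$$g_i-g_i^0\in[\eta/2,\eta],\quad|t_i|,|y_i|\le\eta\qquad(i\le M,\ i\notin S),$$
$$g_i\le\eta,\quad g_i\rho(b_i)\le\eta u\qquad(i>M).$$
These events have probabilities $\gtrsim u^{c/2}$ and, by (6), $\gtrsim\varepsilon^\kappa$ for each atom.

Consider the scaled moments $u^{-j/2}\int e_\gamma dG$. An atom of the first kind changes them by $\lesssim\eta$ relative to $g_i^0\delta_{z_i}$. An atom of the second kind contributes $\lesssim\eta$, because $g_i\sqrt{\rho(b_i)}\le\eta\sqrt u$.

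Given these atoms, the inequalities $|\int e_\gamma d(G-\mu)|\le um^{|\gamma|/2}$ for $\gamma\in\Gamma'$ say that $\Phi$ lies in a box with half-sides $u^{1-j/2}m^{|\gamma|/2}\le1$. The quadrature is exact, so the center of this box differs from $\Phi((g_i^0,0,0)_i)$ by $\lesssim H\eta$. We can therefore choose $\eta\gtrsim1$, with $H\eta\le1$, so that Lemma 15 (2) applies. The inequality for $\gamma=0$ gives $G(\Theta)\le2$, and then $\int\rho\,dG\le Cu$. Thus (9) holds, and
$$\mathcal V(A^{-m}\varepsilon)\ge e^{-C\Delta_n}\,u^{cM/2}\,\varepsilon^{\kappa(H-M)}\prod_{\Gamma_0(2k)}um^{|\gamma|/2}\prod_{\Gamma_1(k)}\sqrt u\,m^{|\gamma|/2}.$$
By (3), the right side is at least $e^{-C\Delta_n}n^{-\lambda(H,M)}$. Since $\kappa\le c/2$, the function $\lambda(H,M)$ is non-decreasing in $M$. The bounds on $M$ in Lemma 14 finish the proof for finite $H$.

For $H=\infty$, replace the conditions for $i>M$ by the condition that all remaining atoms have total mass at most $\eta u$. This has probability at least $(\eta u)^\alpha/C\ge e^{-Cm^2}$. The $M$ chosen atoms are then the $M$ largest ones, so the Mecke formula counts each configuration at most $M!\le e^{C\Delta_n}$ times. The same bound follows, without the factor $\varepsilon^{\kappa(H-M)}$. ∎

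### A.4. From volume to free energy

From now on, $G$ is a probability measure drawn from the prior. Let $\Pi(r)$ be the prior probability of $\{|G-\mu|_m\le r\}$, and let $T$ be the independent gamma variable such that $TG$ is the measure of A.3. For $m\ge b_+^2$ we have $|TG-G|_m=|T-1|\le|TG-\mu|_m$. Hence
$$\mathcal V(r/2)\le\Pi(r)\le\frac{\mathcal V(2r)}{\Pr(1\le T\le1+r)}\le e^{C\Delta_n}\mathcal V(2r)\qquad(1/n\le r\le1).\tag{10}$$
So Lemmas 16 and 17 also hold for $\Pi$.

**Lemma 18** *There are a constant $A$ and events $\Omega_n$, both independent of $H$, with $\Pr(\Omega_n^c)\le(2m+1)^N4^{-m}$, such that*
$$F_n^0(H)\le-\log\Pi(A^{-m}\varepsilon)+O(m),\tag{11}$$
$$E\big[e^{-F_n^0(H)}1_{\Omega_n}\big]\le\Pi(A^m\varepsilon)+2\exp(-4^m).\tag{12}$$

*Proof.* Let $\nu=e^{-(b_1+\dots+b_N)}(G-\mu)$, where the $b_j$ now denote coordinates. Then $p_G(x)-q(x)=\frac1{x!}\int b^xd\nu$. Expanding the exponential shows that $|\nu|_m$ and $|G-\mu|_m$ agree within a factor $e^{N\sqrt m}$. Since $p_G(x)\ge e^{-Nb_+}b_-^{|x|}/x!$,
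$$K(q\|p_G)\le\sum_x\frac{(p_G(x)-q(x))^2}{p_G(x)}\le e^{Nb_++Nm/b_-}|\nu|_m^2\lesssim|G-\mu|_m^2 .$$
For large $A$, we thus have $nK(q\|p_G)\le1$ whenever $|G-\mu|_m\le A^{-m}\varepsilon$.

Let $\bar p$ be the average of $p_G^{\otimes n}$ under the prior conditioned on this set, and let $Y=\log(q^{\otimes n}/\bar p)$. Then $F_n^0\le-\log\Pi(A^{-m}\varepsilon)+Y$. Convexity gives $E[Y]\le1$, and $E[e^{-Y}]=1$ gives $E[Y_+]\le2$. This proves (11).

For $|x|\le2m$ we have $x!\le(2m)^{|x|}$ and $p_G(x),q(x)\le b_+^{|x|}/x!$. The terms of $|\nu|_m$ with $|x|>2m$ are $\lesssim\varepsilon^2$. Therefore
$$|G-\mu|_m\lesssim\max_{|x|\le2m}\big|\sqrt{p_G(x)}-\sqrt{q(x)}\big|+\varepsilon^2 .$$
Let $\hat q$ be the empirical distribution. Let $\Omega_n$ be the event that $|\sqrt{\hat q(x)}-\sqrt{q(x)}|\le2^m\varepsilon$ for all $|x|\le2m$. Each squared difference has mean at most $1/n$, which gives the bound on $\Pr(\Omega_n^c)$.

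Suppose that $|G-\mu|_m>A^m\varepsilon$ with $A$ large. Then some $x$ with $|x|\le2m$ satisfies $|\sqrt{p_G(x)}-\sqrt{q(x)}|\ge2^{m+1}\varepsilon$. By the binomial Chernoff bound, samples from $p_G$ satisfy $|\sqrt{\hat q(x)}-\sqrt{p_G(x)}|\ge t$ with probability at most $2e^{-nt^2}$. Hence $p_G^{\otimes n}(\Omega_n)\le2\exp(-4^m)$. The left side of (12) is the prior average of $p_G^{\otimes n}(\Omega_n)$, so (12) follows. ∎

*Proof of Theorems 5 and 8.* The upper bounds follow from Lemma 17, (10) and (11).

Let $\Lambda$ be one of the coefficients of $\log n$ in Lemma 16. Since $\Lambda\log n=o(4^m)$, that lemma, (10) and (12) give
$$\zeta_n:=E\big[e^{-F_n^0(H)}1_{\Omega_n}\big]\le e^{C\Delta_n}n^{-\Lambda}.\tag{13}$$
Markov's inequality gives the lower bounds in probability. The expectation $E[F_n^0]$ is the Kullback information of $q^{\otimes n}$ relative to the marginal distribution of the sample. Applying the data processing inequality to $\Omega_n$ gives
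$$E[F_n^0]\ge\Pr(\Omega_n)\log(1/\zeta_n)-\log2\ge\Lambda\log n-C\Delta_n .$$
This proves Theorem 5 and parts (1) and (2) of Theorem 8. In part (3), $\lambda(H,M)$ does not depend on $M$, so the lower bound of (2) agrees with the upper bound of (1) applied to $\mu_\xi$. ∎

*Proof of Theorem 7.* Here $\kappa>0$. Put $\Lambda_0=(3N+1)dm/16$ and $H_1=\lceil dm/2+C_1\omega\rceil$, and note that $\omega\log n=m^2$. By Theorem 5, with probability tending to one, both $e^{-F_n^0(H_1)}$ and $\varpi(H_1)e^{-F_n^0(H_1)}$ are at least $e^{-C_3m^2}n^{-\Lambda_0}$ for some $C_3$.

Let $C_4$ be large. For $H<dm/2-C_4\omega$, Lemma 16 (1) and (12) give $\zeta_n\le2\exp(-4^m)$. For $H=dm/2+j\le e^m$ with $j>C_4\omega$, (13) gives
$$\zeta_n\le n^{-\Lambda_0}\exp\Big(Cm^2+Cmj-\frac{\kappa j}2\log n\Big)\le n^{-\Lambda_0}\exp\Big(\Big(C-\frac{\kappa C_4}4\Big)m^2\Big).$$
There are at most $e^m$ such values of $H$. For large $C_4$, Markov's inequality shows that the sum of $e^{-F_n^0(H)}$ over them is at most $e^{-(C_3+1)m^2}n^{-\Lambda_0}$, with probability tending to one. This proves the first assertion.

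For the second, it remains to treat $H>e^m$. Since $E[e^{-F_n^0(H)}]=1$, the sum $\sum_{H>e^m}\varpi(H)e^{-F_n^0(H)}$ has expectation at most $C\exp(-e^m/C')$. This is negligible compared with $e^{-C_3m^2}n^{-\Lambda_0}$. ∎

## B. Proof of Theorem 9

Take $k$ and $u$ as in Lemma 17, and put $l=k+1$. After an affine change of variables, $\mu$ is the image of the uniform distribution on the torus under $(\vartheta_1,\vartheta_2)\mapsto(\cos\vartheta_1,\cos\vartheta_2)$.

We use a cubature rule of Morrow–Patterson type [21], namely the image of the uniform distribution on the torus points $(i\pi/l,j\pi/l)$ with $i+j$ even. A character has mean zero on these points unless its frequency is $(0,0)$ or $(l,l)$ modulo $2l$. Hence the rule is exact in degrees below $2l$. It has
$$M=l^2/2+O(l)=h_n/4+O(m^2/\log m)$$
nodes, each of weight at least $1/(2l^2)$.

By Lemma 12, the map from the $3M$ weights and node coordinates to the moments of degree at most $k$ is regular at this rule, with $L\lesssim1$. As in the proof of Lemma 15, the errors in these moments can be completed to local coordinates $z\in\mathbf R^{3M}$ centered at the rule. The coordinates are valid on a ball of radius $\gtrsim1$. The coordinate change and its inverse have first and second derivatives $\lesssim1$.

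On the cube $|z|_\infty\le u^{1/4}$, the error in the moment $b^\gamma$ is described by a linear form $\ell_\gamma(z)$ with coefficients $\lesssim1$. This description is exact for $|\gamma|\le k$. For $k<|\gamma|\le2k$, the remainder is $\lesssim\sqrt u\le um^{|\gamma|/2}$. So (9) holds if $|\ell_\gamma(z)|\le um^{|\gamma|/2}$ for all $|\gamma|\le2k$ and the remaining atoms have total mass at most $u$.

To bound the volume of this set of $z$, partition the cube of half the size according to the intervals of length $um^{|\gamma|/2}$ that contain the values $\ell_\gamma(z)$. A largest cell, translated so that one of its points is the origin, lies in the required set. That set therefore has volume at least
$$e^{-Cm^3}\,u^{3M/4}\prod_{|\gamma|\le2k}\min\{1,u^{3/4}m^{|\gamma|/2}\}.$$
By (3) with $\tau=3/4$, the exponent of $1/n$ is, up to $O(m^2/\log m)$,
$$\frac{3h_n}{32}+\frac12\Big(\frac34\Big)^3\frac{h_n}3=\frac{21h_n}{128}=\frac{21m^2}{256}.$$
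The Mecke formula, used as at the end of Lemma 17, turns this into a lower bound for $\mathcal V(A^{-m}\varepsilon)$. Now (10) and (11) prove the theorem. ∎

## References

[1] Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*; Cambridge University Press, 2009.

[2] Drton, M.; Plummer, M. A Bayesian information criterion for singular models. *J. R. Statist. Soc. B* **2017**, *79*, 323–380.

[3] Watanabe, S. A widely applicable Bayesian information criterion. *J. Mach. Learn. Res.* **2013**, *14*, 867–897.

[4] Aoyagi, M. *Learning coefficients and information criteria*.

[5] Sato, K.; Watanabe, S. Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity. arXiv:1912.13289.

[6] Cai, D.; Campbell, T.; Broderick, T. Finite mixture models do not reliably learn the number of components. *Proc. 38th Int. Conf. Machine Learning* **2021**, 1158–1169.

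[7] Hairault, A.; Robert, C. P.; Rousseau, J. Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

[8] Ascolani, F. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[9] Favaro, S.; Fortini, S. Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.

[10] Ghosal, S.; Ghosh, J. K.; van der Vaart, A. W. Convergence rates of posterior distributions. *Ann. Statist.* **2000**, *28*, 500–531.

[11] Ghosal, S.; van der Vaart, A. W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **2001**, *29*, 1233–1263.

[12] Riener, C.; Schweighofer, M. Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. *J. Complexity* **2018**, *45*, 22–54.

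[13] di Dio, P. J.; Kummer, M. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.* **2021**, *380*, 267–291.

[14] Rissanen, J. Stochastic complexity and modeling. *Ann. Statist.* **1986**, *14*, 1080–1100.

[15] Eisenbud, D. *Commutative Algebra with a View Toward Algebraic Geometry*; Springer, 1995.

[16] Sadullaev, A. An estimate for polynomials on analytic sets. *Math. USSR-Izv.* **1983**, *20*, 493–502.

[17] Gunning, R. C.; Rossi, H. *Analytic Functions of Several Complex Variables*; Prentice-Hall, 1965.

[18] Serre, J.-P. Géométrie algébrique et géométrie analytique. *Ann. Inst. Fourier* **1956**, *6*, 1–42.

[19] Ferguson, T. S. A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1973**, *1*, 209–230.

[20] Last, G.; Penrose, M. *Lectures on the Poisson Process*; Cambridge University Press, 2017.

[21] Morrow, C. R.; Patterson, T. N. L. Construction of algebraic cubature rules using polynomial ideal theory. *SIAM J. Numer. Anal.* **1978**, *15*, 953–976.
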